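# Nonparametrically Identifiable Markov Switching Models with Regime Feedback and Moving Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

Many time series alternate between a few hidden regimes, each with its own causal mechanisms. Hulsman et al. (2026) identify such regimes under instantaneous effects when all transitions lie in one exponential family with a common support and switching ignores the observations. We show that, under any one of three boundary conditions, the exponential form is needed only among regimes that have the same support. Regimes with different supports are identified among all real-analytic mechanisms and noise densities, even when the supports are nested. The noise may be unknown, regime-specific and confounded, and two of the three conditions allow causal orders to conflict. The switching law is identified too, and it may depend analytically on the whole history of regimes and observations. In this nonparametric class, distinct supports are necessary and sufficient. For one-sided noise, generic models need none of the boundary conditions.

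## 1. Introduction

Markets, patients and production systems change their dynamics over time, often in response to their own past. Markov Switching Models (MSMs) describe this through a discrete latent regime (Hamilton, 1989). Fitted regimes can be interpreted only if the observed distribution determines them.

Hulsman et al. (2026, Thm. 3.5) give such a guarantee for nonlinear models with instantaneous effects. They assume exponential family noise, a finite polynomial reparametrisation, a common support, causal sufficiency, and switching that is unaffected by the observations. They list feedback, more general noise and latent confounding as open directions. Their common support condition also excludes a linear autoregression with Gamma noise, whose support moves with the regime and the past.

This movement carries information. Suppose two univariate densities are analytic on $(b_1,\infty)$ and $(b_2,\infty)$, with $b_1<b_2$. Their mixture reveals the first weighted component on $(b_1,b_2)$. Analytic continuation gives the rest of it, and subtraction gives the second. In several dimensions the argument can fail, because supports with different causal orders can be cut up and reassembled. Our main task is to rule this out.

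Our contributions are as follows.

- We confine the exponential family requirement to regimes that share a support, and we allow feedback and confounding (Thm. 3.4).
- We give an exact identifiability criterion for the resulting nonparametric class (Cor. 3.5).
- We treat generic models with one-sided noise, additive models with Laplace or uniform noise, and causal graphs (Thm. 3.6, Props. 3.7 and 3.8).

## 2. Background

We write $[D]=\{1,\dots,D\}$, and *analytic* means real-analytic. We observe $X_0,\dots,X_T\in\mathbb R^D$, with $T\ge1$. The letter $y$ denotes the previous observation. Statements about regimes apply separately to transition regimes and to initial regimes, with $y$ omitted for the latter.

### 2.1 Structural Causal Models (SCMs)

In regime $R_t=a$, the observation solves
$$X_t\leftarrow f_a(X_t,X_{t-1},\epsilon_t),$$
with unique solution $X_t=\Phi_a(X_{t-1},\epsilon_t)$. Given the past and $R_t=a$, the noise has density $q_a(\cdot\mid X_{t-1})$. Its coordinates may be dependent, which allows instantaneous latent confounding. The resulting conditional density $p_a(x\mid y)$ is the *kernel* of regime $a$. Initial regimes have densities $p^0_a(x)$.

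**One-Sided Regimes.** A regime is *one-sided* if:

- its instantaneous graph is acyclic;
- its $i$th equation is $x_i=f_{a,i}(x,y,e_i)$, where $f_{a,i}$ is analytic and is an increasing diffeomorphism of $\mathbb R$ in $e_i$;
- its noise density is positive exactly on $\prod_i(\ell_{a,i},\infty)$, where $\ell_{a,i}=-\infty$ is allowed.

For finite $\ell_{a,i}$, we call $b_{a,i}(x,y)=f_{a,i}(x,y,\ell_{a,i})$ a *frontier* and $\{x:x_i=b_{a,i}(x,y)\}$ a *wall*. The kernel is positive exactly where $x_i>b_{a,i}(x,y)$ for all such $i$.

### 2.2 Markov Switching Models (MSMs)

A model has $K^0$ initial regimes, $K$ transition regimes and measurable switching probabilities $s_t(r_t\mid r_{<t},x_{<t})$. The joint density of regimes and observations is $W_r(x)P_r(x)$, where
$$W_r(x)=\prod_{t=0}^T s_t(r_t\mid r_{<t},x_{<t}),\qquad P_r(x)=p^0_{r_0}(x_0)\prod_{t=1}^T p_{r_t}(x_t\mid x_{t-1}).$$

Switching is *exogenous* if no $s_t$ depends on $x_{<t}$. It is *analytic* if every $s_t$ is analytic in $x_{<t}\in\mathbb R^{Dt}$. The latter includes exogenous switching and softmax outputs of recurrent tanh networks. Within a model, different labels have different kernels, and each label has positive probability at some time.

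**Definition 2.1 (Identifiability up to Permutation).** Two models *share their regimes* if their initial labels and their transition labels can be matched bijectively so that the kernels agree and $(X_{0:t},R_t)$ has the same law for every $t$. They are *equivalent* if, in addition, the functions $W_r$ agree. A model is *identifiable* in a class if every member with the same law of $X_{0:T}$ is equivalent to it.

For exogenous switching this is the notion of Hulsman et al. Their common index set ties the two bijections together.

## 3. Identifiability Theory

### 3.1 Markov Switching Models with Moving Supports

We first ask for regularity inside the support.

**Assumption 3.1 (Analytic Regimes).** For every regime $a$:

- **(a1)** The map $(y,e)\mapsto(y,\Phi_a(y,e))$ is an analytic diffeomorphism of $\mathbb R^{2D}$.
- **(a2)** For some open convex polyhedron $E_a$, possibly $\mathbb R^D$, the density $q_a(e\mid y)$ is positive and analytic on $E_a\times\mathbb R^D$ and zero elsewhere.

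Put $S_a(y)=\Phi_a(y,E_a)$. The *support* of regime $a$ is the connected open set $S_a=\{(x,y):x\in S_a(y)\}$. None of $\Phi_a$, $q_a$ or $E_a$ is assumed known.

Next, we prevent boundaries from cancelling. Call an analytic function $F$ on an open set $C$ *fractional* if each $\zeta\in\partial C$ has a neighbourhood $U$ such that
$$F=G\,u_1^{\alpha_1}\cdots u_n^{\alpha_n}\quad\text{on }C\cap U,\qquad n\ge1,\quad \alpha_i\in\mathbb R\setminus\mathbb Z.\tag{1}$$
Here $G$ and the $u_i$ are analytic on $U$. The $u_i$ are positive on $C\cap U$ and vanish at $\zeta$ with linearly independent gradients. This property survives analytic changes of coordinates and multiplication by functions analytic on $\mathbb R^D$.

**Assumption 3.2 (Boundaries).** At least one of the following holds for all regimes of the models being compared.

- **(b1)** *Common order:* the regimes are one-sided and respect one causal order.
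- **(b2)** *Semibounded frontiers:* the regimes are one-sided, and each $b_{a,i}(\cdot,y)$ is bounded above or bounded below.
- **(b3)** *Fractional edges:* each $q_a(\cdot\mid y)$ is a finite sum of fractional functions on $E_a$.

Conditions (b1) and (b2) place no restriction on how the density behaves at its boundary. They cover exponential, log-normal, Weibull and Pareto coordinates, alongside Gaussian or Student coordinates. Condition (b2) allows arbitrary causal orders and holds for tanh networks and for non-negative frontiers. Condition (b3) covers Gamma, Beta and Dirichlet noise with non-integer shapes. It allows every mechanism satisfying (a1), including cyclic ones.

Finally, we restrict regimes that boundaries cannot tell apart.

**Assumption 3.3 (Shared Supports).** For each set $S$, the regimes with support $S$ satisfy at least one of the following.

- **(c1)** Each model has at most one such regime.
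- **(c2)** Across both models, their kernels have the form
$$p_a(x\mid y)=h(x,y)\exp\big(\theta_a(y)\cdot\tau(x)-A_a(y)\big).\tag{2}$$
Here $h$ is common and measurable, $\tau$ is a finite vector of distinct non-constant monomials, each $\theta_a$ is analytic, and $A_a$ normalises.

**Theorem 3.4 (Identifiable Regime-Switching SCMs).** *Let two models satisfy Ass. 3.1 and 3.2 and have the same law of $X_{0:T}$.*

1. *They have the same set of supports.*
2. *Under Ass. 3.3, they share their regimes, whatever their switching laws.*
3. *Under Ass. 3.3, they are equivalent if both switching laws are exogenous.*
4. *If (c1) holds for every support and both switching laws are analytic, they are equivalent.*

*If all kernels have the form (2) with one $h$, the conclusions of parts 2 and 3 hold without Ass. 3.1 and 3.2.*

All proofs are in App. B. The exogenous case of the last sentence is Thm. 3.5 of Hulsman et al., in the exponential form on which its proof rests (see Rem. A.2). Part 2 extends that result to arbitrary feedback. Part 4 needs no exponential family and no knowledge of $K$, and it recovers the full joint law of regimes and observations.

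Without a restriction such as (2), distinct supports are also necessary.

**Corollary 3.5 (Exact Criterion).** *Fix one alternative of Ass. 3.2, with a fixed order in case (b1). Consider all models that satisfy it and Ass. 3.1, have analytic switching, and have at most $K^0$ initial and $K$ transition regimes. Take a member with exactly these numbers and with switching probabilities bounded away from zero. It is identifiable in this class if and only if its initial supports are pairwise distinct and its transition supports are pairwise distinct. The same holds with exogenous switching in place of analytic switching.*

### 3.2 General Position and Kinked Noise

A one-sided regime with all $\ell_{a,i}$ finite has a *corner* $v_a(y)=\Phi_a(y,\ell_a)$, where its $D$ walls meet. A model made of such regimes is in *general position* if, for some $y$, no corner lies on a wall of another regime. Ass. 3.2 can then be dropped.

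**Theorem 3.6 (Generic Identifiability).** *Let $M$ and $M'$ be one-sided models that satisfy Ass. 3.1 and have the same observed law. Suppose $M$ is in general position and has positive switching probabilities, and $M'$ has no more regimes than $M$. Then they share their regimes. If both switching laws are analytic, they are equivalent.*

General position holds after adding almost any intercepts $c_{a,i}$ to the equations. Indeed, fix $y$ and the intercepts of regime $a$. Its corner then lies on wall $i$ of another regime $a'$ for exactly one value of $c_{a',i}$.

The method also handles some noise with full support, because a kink can be written as a boundary term.

**Proposition 3.7 (Additive Noise with Kinks).** *Let all regimes of two models have acyclic analytic equations $X_{t,i}=g_{a,i}(X_t,X_{t-1})+\epsilon_{t,i}$. Suppose they share independent noise coordinates with densities*
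$$q_i=\sum_{k=0}^{n_i}\psi_{i,k}\,\mathbf 1_{(c_{i,k},\infty)},\qquad -\infty=c_{i,0}<c_{i,1}<\dots<c_{i,n_i},$$
*where $n_i\ge1$, each $\psi_{i,k}$ is analytic on its interval, and $\psi_{i,1}\not\equiv0$. Suppose the regimes respect one order, or each $g_{a,i}(\cdot,y)$ is bounded on one side. If the models have analytic switching and the same observed law, they are equivalent.*

This covers uniform noise and the Laplace density $\tfrac12e^{u}-\sinh(u)\mathbf 1_{u>0}$.

### 3.3 Identifiability of Causal Structures

Supports also carry causal information.

**Proposition 3.8 (Identifiable Frontiers).** *Let two one-sided regimes have the same support, and let all noise endpoints of one of them be finite. Then they have the same frontiers.*

For additive equations, $b_{a,i}=g_{a,i}+\ell_{a,i}$. The mechanisms are therefore identified up to constants, along with their instantaneous and lagged edges. This needs neither faithfulness nor independent noise coordinates.

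## 4. Examples

**Gamma Benchmarks.** The three main non-Gaussian benchmarks of Hulsman et al. use centred Gamma noise of shape $1/4$ and a different random order in each regime. Their supports move, so they fall outside that paper's theorem. They satisfy Ass. 3.1 and (b3). The frontiers are $g_{a,i}-1/2$ in the two additive models and $-\sigma_{a,i}/2$ in the model with scale functions $\sigma_{a,i}$. By Prop. 3.8, different equations give different supports, so Thm. 3.4 applies.

**Ass. 3.2 Cannot Be Omitted.** Let $\epsilon_1,\epsilon_2$ be independent standard exponentials. The regime $x_1=\epsilon_1/2$, $x_2=x_1+\epsilon_2$ has density $2e^{-x_1-x_2}$ on $0<x_1<x_2$. Choose it or its mirror image by a fair coin at each time. The observed law equals that of the single regime $x=\epsilon$, although all three supports differ. The two corners coincide, so general position cannot be omitted from Thm. 3.6 either.

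The same failure occurs with known additive noise. For independent uniform noise on $(0,1)$, equal mixtures of the two triples
$$(\epsilon_1,\epsilon_2),\quad(1+\epsilon_1,\ \epsilon_1+\epsilon_2),\quad(\epsilon_1+\epsilon_2,\ 1+\epsilon_2),$$
$$(1+\epsilon_1,\ 1+\epsilon_2),\quad(\epsilon_1,\ \epsilon_1+\epsilon_2),\quad(\epsilon_1+\epsilon_2,\ \epsilon_2)$$
coincide. They are the two lozenge tilings of the hexagon $\{x\in(0,2)^2:|x_1-x_2|<1\}$. So Prop. 3.7 needs its order or boundedness condition.

**Feedback with Full Support.** Replacing each $s_t$ by $\Pr(R_t=\cdot\mid X_{<t})$ leaves the observed law unchanged. Part 2 of Thm. 3.4 therefore cannot give equivalence for unrestricted switching. If all kernels are positive and analytic everywhere, this replacement also preserves analytic switching. Hence the conclusion of part 4 is false for Gaussian models.

## 5. Related Work

**Identifiability in MSMs.** Balsells-Rodas et al. (2024, 2026a) reduce exogenous switching to the linear independence criterion of Yakowitz and Spragins (1968) and verify it for Gaussian kernels. Hulsman et al. (2026), the closest work, extend this to exponential families.

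**Regime Feedback.** Balsells-Rodas et al. (2025) identify Gaussian kernels under arbitrary feedback, but not the switching law. We use their idea of comparing one-step predictive mixtures. Balsells-Rodas et al. (2026b) also identify an analytic first-order switching matrix, assuming Gaussian kernels, stickiness and a separation condition. They allow an unknown emission map, which we do not. Hu and Shum (2012) treat nonparametric first-order Markov models under invertibility and spectral conditions.

**Nonparametric Mixtures.** D'Haultfœuille and Février (2015) use moving supports to identify continuous mixtures from conditionally independent measurements. Kitamura and Laage (2018) use covariate variation in switching regressions. Our separation lemmas need neither repeated measurements nor covariates. The remixing argument for necessity follows Henry et al. (2014).

**Proof Techniques.** Complex analysis is used to prove linear independence of distributions by Fraiman et al. (2024) and, for logistic laws, in arXiv:2612.10568. Separating functions by their monodromy is classical. Lem. B.1 is a nonlinear relative of the flag argument behind the Solomon–Tits basis (Solomon, 1969). The permutation argument for Prop. 3.8 comes from Shimizu et al. (2006).

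## 6. Conclusion

Boundaries can replace parametric assumptions in regime-switching models, and they reveal feedback that Gaussian kernels hide. When all regimes share one support, Thm. 3.4 adds only feedback to the earlier theory, and Cor. 3.5 shows that some restriction on the kernels is then unavoidable. Our results concern population distributions and rely on analyticity. Analytic continuation can be ill-conditioned, so estimation rates need separate study.

## A. Background Identifiability Theory

We use three standard facts.

- **(F1)** A non-zero analytic function on a connected open set has a zero set of measure zero (Mityagin, 2015).
- **(F2)** In a complex ball, the complement of the zero set of a non-zero holomorphic function is dense and connected.
- **(F3)** Distinct homomorphisms from a group to $\mathbb C^\times$ are linearly independent (Dedekind's lemma).

The next lemma is classical.

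**Lemma A.1.** *Finitely many distinct kernels of the form (2) are linearly independent functions of $x$ for almost every $y$.*

*Proof.* By (F1), the vectors $\theta_a(y)$ are distinct for almost every $y$. Fix such a $y$. A linear relation gives $\sum_ac_a\exp(\theta_a(y)\cdot\tau(x))=0$ on a set of positive measure, hence everywhere. Restrict to a line through the origin on which the exponents remain distinct polynomials. They have no constant terms, so their differences tend to $\pm\infty$. If some $c_a\ne0$, one term with a non-zero coefficient dominates the rest, a contradiction. ∎

**Remark A.2.** The proof of Thm. 3.5 in Hulsman et al. passes from the change-of-variables formula to (2) without retaining the Jacobian. We therefore take (2) as the hypothesis, and we read "analytic almost everywhere" as analytic. Some correction is needed. On $(0,1)$, uniform noise is the member $\eta=0$ of the exponential family with statistic $\epsilon$. The maps $\Phi_a^{-1}(x)=x+ax(1-x)$, for rational $|a|<1$, satisfy their printed assumptions. Yet the densities $p_a=1+a(1-2x)$ obey $2p_0=p_{1/2}+p_{-1/2}$.

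## B. Proofs for Identifiability Theory

*Proof strategy:*

- For a fixed past, a linear relation among kernels splits into one relation per support (App. B.1).
- Distinct regimes remain distinct for almost every past, and one-step independence extends to trajectories (App. B.2).
- These facts give the main theorem (App. B.3) and its complements (App. B.4).

### B.1 Separating Supports

A *frontier system* consists of $J\subseteq[D]$ and analytic functions $b_i:\mathbb R^D\to\mathbb R$, $i\in J$, whose graph is acyclic. The graph has an edge $j\to i$ when $b_i$ depends on $x_j$. Put $u_i=x_i-b_i$. Replacing $x_i$ by $u_i$ for $i\in J$ is an analytic diffeomorphism of $\mathbb R^D$. Hence the *cell* $\{u_i>0\text{ for all }i\in J\}$ is non-empty and connected.

**Lemma B.1.** *Take finitely many distinct frontier systems $(J_k,b_k)$, and let $F_k$ be analytic on the cell $C_k$. Suppose all their graphs respect one order, or every $b_{k,i}$ is bounded on one side. If $\sum_kF_k\mathbf 1_{C_k}=0$ almost everywhere, then every $F_k$ is zero.*

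*Proof.* Discard the zero terms and suppose some remain. Choose a system, labelled $1$, with $|J_1|$ largest. Among systems with this set $J_1$, choose it so that its ancestor relation is maximal under inclusion.

Renumber the coordinates so that $J_1=[m]$ and $b_{1,j}$ depends only on $x_{j+1},\dots,x_D$. Use the global coordinates $w_j=u_{1,j}$ for $j\le m$ and $w_j=x_j$ for $j>m$. For $0\le l\le m$, define
$$Z_l=\{w_1=\dots=w_l=0\},$$
$$I_l=\{k:\ [l]\subseteq J_k,\ \text{and }u_{k,j}=w_j\text{ on }Z_{j-1}\text{ for all }j\le l\}.$$

The set $Z_l$ is a graph over $(x_{l+1},\dots,x_D)$. For $k\in I_l$ it equals $\{u_{k,1}=\dots=u_{k,l}=0\}$. Substituting these equations along graph $k$ expresses $b_{k,i}|_{Z_l}$ as a function $\beta^l_{k,i}(x_{l+1},\dots,x_D)$. This function depends only on ancestors of $i$ in graph $k$. In particular, it does not depend on $x_i$.

*Step 1: $I_m=\{1\}$.* Clearly $1\in I_m$. Let $k\in I_m$, so that $J_k=J_1$ by maximality. For $j\le m$ we have $b_{1,j}=\beta^{j-1}_{k,j}$. Every parent of $j$ in graph $1$ is therefore an ancestor of $j$ in graph $k$. By maximality, the two ancestor relations agree. Thus $b_{k,j}$ involves none of $x_1,\dots,x_j$, and $b_{k,j}=\beta^{j-1}_{k,j}=b_{1,j}$. So $k=1$.

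*Step 2: Let $l<m$, $k\in I_l$ and $i\in J_k\setminus[l]$. If $u_{k,i}$ vanishes identically on $Z_{l+1}$, then $i=l+1$ and $k\in I_{l+1}$.*

Suppose $i>l+1$. Then
$$x_i=\beta^l_{k,i}\big(b_{1,l+1}(x_{l+2},\dots,x_D),\,x_{l+2},\dots,x_D\big)$$
identically. The right side is a value of $b_{k,i}$, so $b_{k,i}$ is bounded on neither side. Moreover, $b_{1,l+1}$ must depend on $x_i$, and $\beta^l_{k,i}$ must depend on $x_{l+1}$. So graphs $1$ and $k$ have no common order. Both hypotheses fail, and therefore $i=l+1$. Vanishing on $Z_{l+1}$ now says that $\beta^l_{k,l+1}=b_{1,l+1}$, which gives $k\in I_{l+1}$.

*Step 3: Crossing the walls one at a time.* Call $\zeta\in Z_l$ *generic* if every $u_{k,i}$ that vanishes at $\zeta$ vanishes identically on $Z_l$. Such points are dense in $Z_l$. Put
$$I_l(\zeta)=\{k\in I_l:\ u_{k,i}(\zeta)>0\text{ for all }i\in J_k\setminus[l]\},$$
$$\Gamma_l(\zeta,\kappa)=\{|w-w(\zeta)|<\kappa,\quad w_j>0\ (j\le l),\quad w_j<\kappa w_{j+1}\ (j<l)\}.$$
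This wedge is non-empty, open and convex in the coordinates $w$.

For $k\in I_l$ and $j\le l$, the difference $u_{k,j}-w_j$ vanishes on $Z_{j-1}$. Near $\zeta$ it is therefore $O(|w_1|+\dots+|w_{j-1}|)$, which is $O(\kappa)w_j$ on the wedge. It follows that, for any $\zeta\in Z_l$ and small $\kappa$,
$$\Gamma_l(\zeta,\kappa)\subseteq C_k\qquad\text{for all }k\in I_l(\zeta).\tag{3}$$

We prove by induction on $l$ that, for generic $\zeta\in Z_l$ and small $\kappa$,
$$\sum_{k\in I_l(\zeta)}F_k=0\quad\text{on }\Gamma_l(\zeta,\kappa).\tag{4}$$
For $l=0$ this is the assumed relation on a ball that meets no wall.

Assume (4) at level $l<m$. Take a generic $\zeta\in Z_{l+1}$ and a small $\kappa$. Choose generic points $\zeta^\pm$ of $Z_l$ very near $\zeta$, with $\pm w_{l+1}(\zeta^\pm)>0$.

Consider the functions $u_{k,i}$ with $k\in I_l$ and $i\in J_k\setminus[l]$. By Step 2, those vanishing at $\zeta$ are exactly the $u_{k,l+1}$ with $k\in I_{l+1}$. These equal $w_{l+1}$ on $Z_l$. The others have the same sign at $\zeta^\pm$ as at $\zeta$. Hence
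$$I_l(\zeta^-)=I_l(\zeta),\qquad I_l(\zeta^+)=I_l(\zeta)\sqcup I_{l+1}(\zeta).$$

For small $\kappa'$ we have
$$\Gamma_l(\zeta^-,\kappa')\subseteq\Gamma_l(\zeta,\kappa),\qquad \Gamma_l(\zeta^+,\kappa')\subseteq\Gamma_{l+1}(\zeta,\kappa)\subseteq\Gamma_l(\zeta,\kappa).$$
By (3), the sum over $I_l(\zeta)$ is analytic on $\Gamma_l(\zeta,\kappa)$. By (4) at $\zeta^-$ and (F1), it vanishes there. Subtract it from (4) at $\zeta^+$. The sum over $I_{l+1}(\zeta)$ then vanishes on an open subset of $\Gamma_{l+1}(\zeta,\kappa)$, and so on the whole wedge by (3) and (F1). This completes the induction.

At $l=m$, Step 1 and (4) show that $F_1$ vanishes on a non-empty open subset of $C_1$. Thus $F_1\equiv0$, a contradiction. ∎

**Lemma B.2.** *Let $F_k$ be finitely many fractional functions on connected open sets $C_k\subseteq\mathbb R^D$, with repetitions allowed. If $\sum_kF_k\mathbf 1_{C_k}=0$ almost everywhere, then $\sum_{k:C_k=C}F_k=0$ for every $C$.*

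*Proof.* Let $C$ be one of the sets. Boundaries of open sets are nowhere dense, so some ball $O\subseteq C$ meets no $\partial C_k$. The terms with $O\subseteq C_k$ sum to zero on $O$. Partition them into minimal non-empty subsets that sum to zero on $O$. It suffices to show that all terms in such a subset $I$ have the same domain. The terms with domain $C$ then sum to zero on $O$, and hence on $C$.

Let $\Omega$ be the component of $\bigcap_{k\in I}C_k$ that contains $O$. By (F1), the terms in $I$ sum to zero on $\Omega$, and no proper non-empty subset sums to zero on an open part of $\Omega$.

Suppose $C_k\ne\Omega$ for some $k\in I$. Since $C_k$ is connected, there is a point $\zeta\in C_k\cap\partial\Omega$. The set $I_0=\{j\in I:\zeta\in C_j\}$ is non-empty. It is proper, since otherwise a ball around $\zeta$ would belong to $\Omega$. For $j\in I\setminus I_0$ we have $\zeta\in\partial C_j$, so $F_j=G_j\prod_iu_{j,i}^{\alpha_{j,i}}$ as in (1).

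Take a small complex ball $V$ around $\zeta$ on which the $G_j$, the $u_{j,i}$ and the $F_j$ with $j\in I_0$ extend holomorphically. Let $H$ be the zero set of the product of all $u_{j,i}$, and fix $x^*\in\Omega\cap V$. Continuation along a loop $\gamma$ in $V\setminus H$ based at $x^*$ multiplies the germ of $F_j$ by
$$\chi_j(\gamma)=\exp\Big(2\pi\mathrm i\sum_i\alpha_{j,i}\operatorname{wind}(u_{j,i}\circ\gamma)\Big),$$
where $\chi_j=1$ for $j\in I_0$. Each $\chi_j$ is a character of the fundamental group of $V\setminus H$.

For $j\notin I_0$ this character is non-trivial. The $u_{j,i}$ belong to a coordinate system at $\zeta$, so there is a point of $V$ where $u_{j,1}$ vanishes and the other $u_{j,i}$ do not. Take a complex line through it that is transversal to $\{u_{j,1}=0\}$ and not contained in $H$. A small circle around the point in this line avoids $H$, and the $u_{j,i}$ have winding numbers $(1,0,\dots,0)$ along it. Join the circle to $x^*$ using (F2). The resulting loop has $\chi_j(\gamma)=e^{2\pi\mathrm i\alpha_{j,1}}\ne1$.

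Continuing the relation gives $\sum_{j\in I}\chi_j(\gamma)F_j=0$ near $x^*$ for every $\gamma$. By (F3), the terms with trivial character sum to zero. These are the terms in $I_0$, which contradicts minimality. ∎

### B.2 From One Step to Trajectories

**Lemma B.3.** *Under Ass. 3.1, if $S_a\ne S_{a'}$, then $S_a(y)\ne S_{a'}(y)$ for almost every $y$. If $p_a\ne p_{a'}$, then $p_a(\cdot\mid y)\ne p_{a'}(\cdot\mid y)$ for almost every $y$.*

*Proof.* Let $L_a$ be the product of the affine functions that define the facets of $E_a$, with $L_a=1$ if there are none. Define the analytic function $U_a$ by $U_a(\Phi_a(y,e),y)=L_a(e)$. Then $S_a$ is a connected component of $\{U_a\ne0\}$.

Suppose $S_a(y)=S_{a'}(y)$ on a non-null set of $y$. For $e$ in a facet of $E_a$, we have $U_{a'}(\Phi_a(y,e),y)=0$ on that set. By (F1), this holds for every $y$, and then for every $e$ in the hyperplane of the facet. Thus $\{U_a=0\}\subseteq\{U_{a'}=0\}$, with equality by symmetry. The two supports are intersecting components of the same set, so they coincide.

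For the second claim it remains to treat equal supports. Apply (F1) to $p_a-p_{a'}$ on $S_a$, followed by Fubini's theorem. ∎

The *pool* of two models is the set of distinct kernels that occur in either. Call it *independent* if, for almost every $y$, the relation
$$\sum_a\lambda_a(x)\,p_a(x\mid y)=0\quad\text{for almost every }x\tag{5}$$
has only the zero solution in constants $\lambda_a$. Call it *analytically independent* if the same holds for $\lambda_a$ analytic on $\mathbb R^D$.

**Proposition B.4.** *Let two models have the same observed law and an independent pool. Then they share their regimes. They are equivalent if both switching laws are exogenous, or if both are analytic and the pool is analytically independent.*

*Proof.* Label regimes by pool elements, giving probability zero to labels that a model lacks. Let $m_t(a,x_{<t})$ be the joint density of $(R_t,X_{<t})$, and use primes for the second model. Equality of the laws of $X_{0:t}$ gives
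$$\sum_a\big(m_t(a,x_{<t})-m'_t(a,x_{<t})\big)\,p_a(x_t\mid x_{t-1})=0\quad\text{almost everywhere.}\tag{6}$$
By Fubini's theorem and independence, $m_t=m'_t$ almost everywhere. Hence the same labels occur in both models, and the laws of $(X_{0:t},R_t)$ agree.

Next we show by induction on $t$ that $\sum_r\Delta_rP_r=0$ almost everywhere forces every $\Delta_r\equiv0$. Here $r$ runs over paths $r_{0:t}$. The $\Delta_r$ are constants in the exogenous case and analytic functions of $x_{0:t}$ in the other.

For $t=0$ this is the hypothesis on the initial pool. For $t\ge1$ and almost every $x_{<t}$, the relation has the form (5), with
$$\lambda_a(x_t)=\sum_{r_{<t}}\Delta_{(r_{<t},a)}(x_{<t},x_t)\,P_{r_{<t}}(x_{<t}).$$
So $\lambda_a(x_t)=0$ for every $x_t$. Now fix $a$ and $x_t$ and apply the induction hypothesis.

Taking $\Delta_r=W_r-W'_r$ proves equivalence. ∎

### B.3 Identifiable Regime-Switching Structural Causal Models

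*Proof of Thm. 3.4.* By Lem. B.3, for almost every $y$, different supports have different sections and different kernels give different densities. Fix such a $y$ and a relation (5) with analytic coefficients.

Under (b1) or (b2), collect the terms with the same frontier system and apply Lem. B.1. Under (b3), the change-of-variables formula makes each $\lambda_ap_a(\cdot\mid y)$ a finite sum of fractional functions on $S_a(y)$, so Lem. B.2 applies. In every case,
$$\sum_{a:S_a=S}\lambda_a\,p_a(\cdot\mid y)=0\qquad\text{for each support }S.\tag{7}$$

Apply (7) to (6) and integrate over $x_{0:t}$. The probability that the regime at time $t$ has support $S$ is then the same in both models. This proves part 1.

Now let the coefficients be constants. Under (c1), the sum (7) involves at most two distinct probability densities, and these are linearly independent. Under (c2), Lem. A.1 applies. The pool is therefore independent, and Prop. B.4 gives parts 2 and 3.

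If (c1) holds for every support, part 2 shows that the pool has exactly one kernel per support. Then (7) makes each $\lambda_a$ vanish on the open set $S_a(y)$, and hence everywhere. The pool is analytically independent, and Prop. B.4 gives part 4.

The last sentence of the theorem follows directly from Lem. A.1 and Prop. B.4. ∎

*Proof of Cor. 3.5.* Suppose the supports are distinct. By part 1 of Thm. 3.4, a competing model has the same supports. It has no more regimes, so (c1) holds throughout and part 4 applies.

Conversely, suppose transition regimes $1$ and $2$ share a support. Put $p'_1=(1-\delta)p_1+\delta p_2$ and keep the other kernels. Realise $p'_1$ with the equations of regime $1$ and the noise density
$$q'_1(e\mid y)=p'_1(\Phi_1(y,e)\mid y)\,|\det \partial_e\Phi_1(y,e)|.$$
Ass. 3.1 and the chosen alternative of Ass. 3.2 are preserved. For all but finitely many $\delta\in(0,1)$, the kernel $p'_1$ differs from every original kernel.

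We have $p_a=\sum_{a'}\Lambda_{aa'}p'_{a'}$, where $\Lambda$ is the identity matrix except that $\Lambda_{11}=1/(1-\delta)$ and $\Lambda_{12}=-\delta/(1-\delta)$. Write $W_{r_{0:t}}$ for the product of the switching probabilities up to time $t$, and set
$$W'_{r_{0:t}}=\sum_{\rho_{0:t}:\,\rho_0=r_0}W_{\rho_{0:t}}\prod_{j=1}^t\Lambda_{\rho_jr_j}.$$
These are analytic functions of $x_{<t}$. They are positive for small $\delta$, because the original weights are bounded and bounded away from zero. The rows of $\Lambda$ sum to one, so $\sum_{r_t}W'_{r_{0:t}}=W'_{r_{<t}}$.

Therefore $s'_t=W'_{r_{0:t}}/W'_{r_{<t}}$ is an analytic switching law, and it is exogenous if the original one is. By construction, $\sum_rW'_rP'_r=\sum_rW_rP_r$. The new model has the same observed law and is not equivalent to the original.

If two initial regimes share a support, use the same construction with $\Lambda$ acting only at time zero. ∎

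### B.4 Frontiers, General Position and Kinks

For fixed $y$, each wall is a closed connected analytic hypersurface. By (F1), two walls either coincide or intersect in a set that is nowhere dense in each. The walls of a single regime are distinct.

*Proof of Prop. 3.8.* Fix $y$. The boundary of $S_a(y)$ is covered by the walls of $a$ and contains a relatively open piece of each. So the two regimes $a,a'$ have the same $D$ walls.

Let wall $i$ of $a'$ be wall $\pi(i)$ of $a$. Its normal has a non-zero $i$th coordinate. Hence either $\pi(i)=i$ or $b_{a,\pi(i)}$ depends on $x_i$. A non-trivial cycle of $\pi$ would thus give a directed cycle in regime $a$. So $\pi$ is the identity, and the frontiers agree. ∎

*Proof of Thm. 3.6.* General position says that finitely many analytic functions of $y$ are non-zero at some point. It therefore holds at almost every $y$. Fix such a $y$, suppress it from the notation, and suppose
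$$\sum_a\mu_ap_a=\sum_{a'}\mu'_{a'}p'_{a'}\quad\text{almost everywhere},$$
with every $\mu_a>0$. Discard the regimes of $M'$ that have weight zero.

Call a point *singular* if this mixture agrees almost everywhere with no analytic function near it. In either model, a point on no wall is not singular. A point on exactly one wall, counted with multiplicity, is singular exactly when the other frontier inequalities of that regime hold there. In that case the regime's density is zero on one side of the wall and positive on the other.

By general position, the $KD$ walls of $M$ are distinct, and each contains a relatively open set of singular points. Each is therefore a wall of $M'$. Since $M'$ has at most $KD$ walls with multiplicity, it has exactly these walls, each once.

Let $H_i,H_j$ be two walls of regime $a$. Near $v_a$, choose $\xi\in H_i\cap H_j$ at which the remaining inequalities of $a$ hold strictly. No third wall passes through $\xi$. Near $\xi$, the points of $H_i\setminus H_j$ are singular on one side of $H_j$ and not on the other. If the regime $a'$ of $M'$ that has wall $H_i$ did not also have wall $H_j$, these points would be all singular or all non-singular. So one regime $a'$ has all the walls of $a$. The permutation argument in the preceding proof gives $S_a(y)=S'_{a'}(y)$.

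Near $v_a$, all other terms of both mixtures are analytic. Hence $\mu_ap_a-\mu'_{a'}p'_{a'}$ agrees almost everywhere with an analytic function on a ball around $v_a$. That function vanishes on an open set outside the common support, so it vanishes on the ball. By (F1), the difference vanishes throughout $S_a(y)$. Integration gives $\mu_a=\mu'_{a'}$, and so $p_a=p'_{a'}$ at this $y$.

Apply this to the law of $X_0$, and then to the law of $X_1$ given $X_0=y$. The weights of $M$ are positive, and the second comparison is valid on a non-null set of $y$. By Lem. B.3, every kernel of $M$ is a kernel of $M'$. So the pool consists of the kernels of $M$.

Finally, consider (5). Near $v_a$ all terms except $\lambda_ap_a$ are analytic, and the same vanishing argument gives $\lambda_a\equiv0$. The pool is analytically independent, and Prop. B.4 applies. ∎

*Proof of Prop. 3.7.* By (F1), distinct mechanisms $g_a$ have distinct sections at almost every $y$. Fix such a $y$. Suppose (5) has a non-zero analytic solution, and discard the terms with $\lambda_a\equiv0$.

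Expand each kernel $\prod_iq_i(x_i-g_{a,i})$. The term indexed by $(k_1,\dots,k_D)$ is analytic on the cell with $J=\{i:k_i\ge1\}$ and frontiers $g_{a,i}+c_{i,k_i}$, and it is zero elsewhere. These systems satisfy the order or boundedness hypothesis of Lem. B.1.

Group the remaining mechanisms according to whether they differ by a constant vector. Within one group, choose $a$ with the smallest value of $\sum_ig_{a,i}$. The system with frontiers $g_{a,i}+c_{i,1}$, $i\in[D]$, occurs only once in the expansion. Indeed, suppose $g_{a',i}+c_{i,k_i}=g_{a,i}+c_{i,1}$ for all $i$, with every $k_i\ge1$. Then $g_{a'}-g_a$ is a constant vector with non-positive entries. Minimality forces $a'=a$ and every $k_i=1$.

Lem. B.1 now gives $\lambda_a\prod_i\psi_{i,1}(x_i-g_{a,i})\equiv0$ on this cell. Each factor is a non-zero analytic function on a connected set, which contradicts (F1). The pool is therefore analytically independent, and Prop. B.4 completes the proof. ∎
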